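# CHOOSING THE NEIGHBORS IN REGRESSION ESTIMATION FOR RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**(A Logarithmic Integral Criterion)**

*AMS subject classifications:* primary 62G08, 62M40; secondary 60G60, 94A17.

*Keywords and phrases:* random field, strong mixing, neighborhood selection, minimax risk, entropy.

## ABSTRACT

Let $\{X_i\}$ be a stationary field on $Z^N$ with values in $[0,1]^d$. Suppose that its strong mixing coefficient between finite sets $S,S'$ is at most $\min(|S|,|S'|)\,\kappa\{\mathrm{dist}(S,S')\}$, for a given function $\kappa$. We estimate the regression of $\varphi(X_0)$ on all the sites that precede the origin in a translation invariant, possibly random, order. The choice of the sites actually used is left to the statistician. The function $\varphi$ is Lipschitz and nonconstant, and the regression is Lipschitz for the supremum norm with a given constant. No Markov property is assumed. We prove that the minimax mean square risk tends to zero if and only if

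$$\int_1^\infty \frac{\log\{1/\kappa(t)\}}{t^{N+1}}\,dt=\infty .$$

Thus a polynomial rate is never sufficient, and an exponential rate is sufficient for $N=1$ but for no $N\ge2$. When the integral converges, no rate of convergence is valid for all the individual fields of the class. When $\kappa(t)\ge\exp(-C_0t^N)$, the minimax risk lies between $c\exp(-C\sqrt J)$ and $C\exp(-c\sqrt J)$, where $J$ is the integral stopped at the $N$-th root of the logarithm of the sample size.

## 1 Introduction

To predict a random field at one site from its values elsewhere, one must first decide which sites to use. Once they are fixed, nonparametric estimation under mixing is well understood; see Tran (1990), Biau and Cadre (2004) and Hallin, Lu and Tran (2004). In particular, Carbon, Francq and Tran (2007) obtained uniform rates for the regression of $\varphi(X_i)$ on the values at finitely many translates of $i$. They left open how the translations should be chosen for a general mixing field, and compared this question with order identification for ARMA models.

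Without a Markov property there need be no true finite set of translations. A choice is good if it predicts almost as well as all the available sites together. By martingale convergence, any increasing sequence of sets that exhausts those sites does so in the limit. This does not say how many sites, or how many observations, are needed for a given accuracy. We determine exactly when the mixing rate provides such a guarantee.

The field is observed on $I_{\mathbf n}=\{i\in Z^N:1\le i_k\le n_k,\ k=1,\dots,N\}$, which has $\hat{\mathbf n}=n_1\cdots n_N$ sites. The notation $\mathbf n\to\infty$ means that $\min n_k\to\infty$ while the ratios $n_j/n_k$ stay bounded. The sites available for predicting $X_0$ form the past $\Lambda$ of the origin in an invariant order. This covers unilateral prediction, and also interpolation from surrounding sites when a uniformly distributed proportion of them is missing. The target is

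$$r_\Lambda(X)=E\{\varphi(X_0)\mid \Lambda,\ X_j,\ j\in\Lambda\}.$$

Under a Lipschitz condition which requires no decay of the influence of distant sites, we show that $r_\Lambda$ can be estimated uniformly over the fields with mixing rate $\kappa$ if and only if

$$\int_1^\infty t^{-N-1}\log\{1/\kappa(t)\}\,dt=\infty. \tag{1.1}$$

In the plane, the rate $\exp(-t^2/\log t)$ is sufficient and the rate $\exp(-t^2/\log^2t)$ is not. When (1.1) holds, it is enough to use an explicit number of nearest available sites. When it fails, no data-driven choice is uniformly consistent.

Earlier work on neighborhood selection uses additional structure. Csiszár and Talata (2006) and Peres and Shields (2005) treat finite-valued Markov fields, Verzelen (2010) treats Gaussian fields, and Lerasle and Takahashi (2011) give oracle inequalities from independent replications. For time series, Ornstein (1978) and Morvai, Yakowitz and Algoet (1997) estimate the conditional law given the infinite past, without a rate. The rates of Modha and Masry (1998) and Meir (2000) for mixing series involve the unknown memory or the error of a finite-memory approximation.

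The closest positive result is that of Sharan, Kakade, Liang and Valiant (2018), who bound this error by means of the mutual information between past and future. Small strong mixing coefficients, however, are compatible with large mutual information. Brandão and Horodecki (2015) overcame an analogous obstacle for pure quantum states on a line with exponentially decaying correlations. On the negative side, Bradley (2011) constructed fields with prescribed mixing rates in which any fixed number of the variables are independent. Our examples must in addition have an entropy deficit proportional to the volume.

Section 2 states the assumptions and results. Section 3 bounds the mutual information between a cube and its complement, and Section 4 derives the upper bounds. Section 5 constructs the fields used for the lower bounds.

## 2 Assumptions and main results

We use the maximum norm on $Z^N$ and on $R^d$. Passing to Euclidean distance rescales the argument of $\kappa$ and does not affect (1.1). We write $X_S=(X_j,\ j\in S)$, and $|S|$ for the cardinality of $S$. The coefficient $\alpha(X_S,X_{S'})$ is the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\sigma(X_S)$ and $B\in\sigma(X_{S'})$. The coefficient $\rho(X_S,X_{S'})$ is the supremum of the correlations between square integrable functions of $X_S$ and of $X_{S'}$. Thus $\alpha\le\rho$.

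Fix a nonincreasing function $\kappa:[1,\infty)\to[0,1]$ tending to zero.

**Assumption 1.** The field is strictly stationary and, for disjoint nonempty finite sets $S,S'$,

$$\alpha(X_S,X_{S'})\le\min(|S|,|S'|)\,\kappa\{\mathrm{dist}(S,S')\}.$$

This is the condition of Neaderhouser (1980) used by Carbon, Francq and Tran (2007). The two sets may interlace, also when $N=1$.

**Assumption 2.** $\Lambda=\{j:j\prec0\}$, where $\prec$ is a random total order on $Z^N$, independent of the field, whose law is translation invariant.

One example is the lexicographic order. Another orders the sites by independent uniform variables $U_j$. In that case, given $U_0=p$, every other site is available independently with probability $p$. Assumption 2 is in force throughout.

Fix $M>0$ and a nonconstant Lipschitz function $\varphi:[0,1]^d\to[-1,1]$.

**Assumption 3.** The field takes values in $[0,1]^d$. For almost every $\Lambda$, and all $x,y$ in a set of configurations of probability one,

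$$|r_\Lambda(x)-r_\Lambda(y)|\le M\sup_{j\in\Lambda}\|x_j-y_j\|.$$

Let $\mathcal P$ be the class of fields satisfying Assumptions 1 and 3. Let $\mathcal P_q$ be the class of fields with values in $\{0,\dots,q-1\}$ satisfying Assumption 1. For $\mathcal P_q$ we take $\varphi=1_{\{0\}}$, and no smoothness assumption is made.

Put $W_{\mathbf n}=\{j:|j_k|\le n_k,\ k=1,\dots,N\}$. An *estimator* $\hat r(x)$ is any measurable function of the sample $X_{I_{\mathbf n}}$, of $\Lambda$ and of $x_{\Lambda\cap W_{\mathbf n}}$. It may therefore select translations from the data in any manner. Its *risk* is

$$E\{\hat r(X')-r_\Lambda(X')\}^2,$$

where $X'$ is an independent copy of the field. This is its excess mean square prediction error. The minimax risk over a class is denoted by $\mathcal R_{\mathbf n}(\cdot)$.

Define

$$\omega(t)=\min[t^N,\log\{1/\kappa(t)\}],\qquad J(u)=\int_1^u\frac{\omega(t)}{t^{N+1}}\,dt,\qquad t_{\mathbf n}=(\log\hat{\mathbf n})^{1/N},\qquad J_{\mathbf n}=J(t_{\mathbf n}).$$

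The upper bounds are attained by a Nadaraya–Watson estimator with a partition kernel. For a field $Y$ with $q$ values, let $R$ be the largest positive integer such that

$$(2R+1)^N\log q\le\omega(t_{\mathbf n})/4. \tag{2.1}$$

Use the translations $T=\Lambda\cap[-R,R]^N$, let $I^\circ=\{i:i+[-R,R]^N\subset I_{\mathbf n}\}$, and set

$$r_{\mathbf n}(y)=\frac{\sum_{i\in I^\circ}\varphi(Y_i)\,1\{Y_{i+T}=y_T\}}{\sum_{i\in I^\circ}1\{Y_{i+T}=y_T\}}. \tag{2.2}$$

Here $0/0=0$, and $r_{\mathbf n}=0$ if no such $R$ exists. For a field in $\mathcal P$, divide $[0,1]^d$ into $q=m^d$ cubes of side $1/m$, where $m=\lceil\exp(1+\sqrt{J_{\mathbf n}})\rceil$. Replace each $X_i$ by the center $Y_i$ of its cube and apply (2.2).

The letters $c,C$ denote positive constants. They may depend on $N,d,M,\varphi$ and on $C_0$ below, but not on $q$, $\mathbf n$ or the field.

**Theorem 2.1.** *For all large $\mathbf n$, the risk of $r_{\mathbf n}$ is at most*

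*(i) $C(\log q)\exp(-cJ_{\mathbf n}/\log q)$ on $\mathcal P_q$, for every $q\ge2$;*

*(ii) $C\exp(-c\sqrt{J_{\mathbf n}})$ on $\mathcal P$.*

**Theorem 2.2.** *Assume that, for some $C_0$,*

$$\kappa(t)\ge\exp(-C_0t^N),\qquad t\ge1. \tag{2.3}$$

*(i) There is $q_0$ such that, for every $q\ge q_0$ and all large $\mathbf n$,*

$$\mathcal R_{\mathbf n}(\mathcal P_q)\ge q^{-C}\exp(-CJ_{\mathbf n}/\log q).$$

*(ii) For all large $\mathbf n$, $\mathcal R_{\mathbf n}(\mathcal P)\ge c\exp(-C\sqrt{J_{\mathbf n}})$.*

*(iii) Suppose $J(\infty)<\infty$. For every sequence of estimators and all positive numbers $a_{\mathbf n}\to0$, there is a single field in $\mathcal P$ for which the risk is not $O(a_{\mathbf n})$.*

*These statements remain true if the classes are restricted to fields satisfying*

$$\rho(X_S,X_{S'})\le\kappa\{\mathrm{dist}(S,S')\}\quad\text{for all disjoint finite }S,S'. \tag{2.4}$$

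The two theorems lead to the main result, in which (2.3) is not assumed.

**Theorem 2.3.** *The following statements are equivalent.*

*(a) Condition (1.1) holds.*

*(b) $\mathcal R_{\mathbf n}(\mathcal P)\to0$.*

*(c) $\mathcal R_{\mathbf n}(\mathcal P_q)\to0$ for every $q$.*

*(d) There are estimators and positive numbers $a_{\mathbf n}\to0$ such that the risk is $O(a_{\mathbf n})$ for each field in $\mathcal P$.*

*(e) For every $q$, the entropy per site has an estimator that is consistent uniformly over $\mathcal P_q$.*

For example, let $\kappa(t)=e^{-\beta t}$. If $N=1$, then $\log\{1/\mathcal R_n(\mathcal P)\}$ is of exact order $\sqrt{\log\log n}$. If $N\ge2$, then $\mathcal R_{\mathbf n}(\mathcal P)$ stays bounded away from zero, however large $\beta$ is.

Condition (2.4) has no cardinality factor, so the lower bounds also apply under the Takahata condition considered by Carbon, Francq and Tran (2007). They hold, with the same proof, when all the sites other than the origin are available. The upper bounds are not claimed in these two settings.

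## 3 Preliminary lemmas

Entropy and mutual information are denoted by $H$ and $\mathcal I$, with natural logarithms. In this section $Y$ is a stationary field with at most $q$ values, $q\ge2$.

**Lemma 3.1.** *For $1\le u\le v$,*

$$J(v)-J(u)\le\min\{\log(v/u),\ \omega(v)u^{-N}\},\qquad J(v)\le1+\log^+\omega(v).$$

*Condition (1.1) is equivalent to $J(\infty)=\infty$. If it fails, then (2.3) holds.*

**Proof.** The first bound follows from $\omega(t)\le\min\{t^N,\omega(v)\}$ for $t\le v$. For the second, split the integral at $\max\{1,\omega(v)^{1/N}\}$.

If $J(\infty)<\infty$, monotonicity gives $\omega(t)t^{-N}\le N\{J(\infty)-J(t)\}\to0$. Hence $\omega(t)=\log\{1/\kappa(t)\}$ for large $t$, so (1.1) fails and (2.3) holds. Conversely, $J(\infty)=\infty$ clearly implies (1.1). □

If two laws $P,P'$ on $m$ points are at total variation distance $\tau$, maximal coupling and Fano's inequality give

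$$|H(P)-H(P')|\le\tau\log m+2\sqrt\tau. \tag{3.1}$$

**Lemma 3.2.** *Suppose Assumption 1 holds. Let $A$ be finite and nonempty, let $\mathrm{dist}(A,A')\ge t\ge1$, and suppose $q^{2|A|}\kappa(t)\le\epsilon\le1$. Then*

$$\mathcal I(Y_A;Y_{A'})\le C|A|\sqrt\epsilon\,\log q.$$

**Proof.** By martingale convergence we may take $A'$ finite. The expected total variation distance between the conditional and unconditional laws of $Y_A$ is

$$\frac12\sum_yE|P(Y_A=y\mid Y_{A'})-P(Y_A=y)|\le q^{|A|}\alpha(Y_A,Y_{A'})\le q^{|A|}|A|\kappa(t)\le\epsilon.$$

Apply (3.1) and Jensen's inequality. □

Thus a gap of width $t$ isolates about $\omega(t)/\log q$ sites. The next lemma collects such isolated sets at all scales. This is the source of the integral $J$.

**Lemma 3.3.** *Suppose Assumption 1 holds. Let $Q$ be a cube of side $4^K$, where $4^K\le R<4^{K+1}$. Then*

$$\mathcal I(Y_Q;Y_{Q^c})\le C|Q|(\log q)\exp\{-cJ(R)/\log q\}.$$

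**Proof.** Put

$$\Sigma=\sum_{k=0}^{K-1}4^{-kN}\omega(4^k),\qquad\epsilon=e^{-\Sigma/2},\qquad w_k=\frac{\omega(4^k)-\Sigma/2}{2\log q}.$$

Then $w_k\le4^{kN}$. Comparison of the sum with the integral, together with Lemma 3.1, gives $\Sigma\ge4^{-N}\{J(R)-\log16\}$.

Divide $Q$ into $4^N$ equal children, divide each child likewise, and so on. Call the resulting cubes standard. We select disjoint standard cubes, called holes, in steps $k=K,K-1,\dots,1$. At step $k$, a standard cube of side $4^k$ is *clean* if it meets no earlier hole. In every clean cube, choose a child not touching its boundary. In this child select a largest standard cube with at most $w_{k-1}$ sites. Select nothing if $w_{k-1}<1$. In either case the number of selected sites is at least $4^{-N}(w_{k-1}-1)$.

By induction, after step $k$ each standard cube of side $4^k$ meets at most one hole. That hole either contains the cube or lies in one of its children. A cube not contained in a hole therefore has at least $4^N-1$ clean children. Consequently, at the start of every step, the clean cubes contain at least three quarters of the uncovered sites. The proportion of $Q$ left uncovered at the end is at most

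$$\exp\Big\{-\tfrac34\,4^{-2N}\sum_{k=0}^{K-1}4^{-kN}(w_k-1)\Big\}\le C\exp(-c\Sigma/\log q),$$

because the sum is at least $\Sigma/(6\log q)-4/3$.

List the holes $A_1,A_2,\dots$ in order of selection. A hole selected at step $k$ is at distance at least $4^{k-1}$ from $Q^c$ and from all preceding holes. Lemma 3.2 applies to it by the definition of $w_{k-1}$. The chain rule now gives

$$\mathcal I(Y_Q;Y_{Q^c})\le\sum_j\mathcal I(Y_{A_j};Y_{Q^c\cup A_1\cup\dots\cup A_{j-1}})+\Big|Q\setminus\bigcup_jA_j\Big|\log q\le C|Q|(\log q)\big(e^{-\Sigma/4}+e^{-c\Sigma/\log q}\big).$$

The lemma follows. □

The last lemma is a lattice form of the chain rule argument of Sharan et al. (2018). The use of random orders goes back to Kieffer (1975).

**Lemma 3.4.** *If $Q$ is a cube of side at most $R$ and $T=\Lambda\cap[-R,R]^N$, then*

$$H(Y_Q\mid Y_{Q^c})\le|Q|\,H(Y_0\mid\Lambda,Y_\Lambda)\le|Q|\,H(Y_0\mid\Lambda,Y_T)\le H(Y_Q).$$

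**Proof.** Fix the order and expand the two extreme terms by the chain rule along it. In $H(Y_Q\mid Y_{Q^c})$, the variable $Y_i$ is conditioned on a set of sites containing $\{j:j\prec i\}$. In $H(Y_Q)$, it is conditioned on a subset of $\{j:j\prec i,\ \|j-i\|\le R\}$. Conditioning decreases entropy. Average over the order and use translation invariance. □

## 4 Proof of Theorem 2.1

(i) The proof applies to any $\varphi$ with $|\varphi|\le1$. Write $\lambda=\omega(t_{\mathbf n})\le\log\hat{\mathbf n}$. If (2.1) has no solution, Lemma 3.1 gives $J_{\mathbf n}\le C\log q$ and the bound is trivial. Otherwise $\lambda\ge1$, $2R\le t_{\mathbf n}$ and $R^N\ge c\lambda/\log q$. Lemma 3.1 then yields

$$J(R)\ge J_{\mathbf n}-C\log q. \tag{4.1}$$

Let $r_T=E\{\varphi(Y_0)\mid\Lambda,Y_T\}$. By Pinsker's inequality, Lemmas 3.4 and 3.3, and (4.1),

$$E(r_T-r_\Lambda)^2\le2\{H(Y_0\mid\Lambda,Y_T)-H(Y_0\mid\Lambda,Y_\Lambda)\}\le C(\log q)e^{-cJ_{\mathbf n}/\log q}. \tag{4.2}$$

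For large $\mathbf n$ we have $|I^\circ|\ge\hat{\mathbf n}/2$. Consider an average over $i\in I^\circ$ of a function of $Y_{i+[-R,R]^N}$ bounded by one. Two terms whose indices are at distance at least $2t_{\mathbf n}$ have covariance at most $4(2R+1)^N\kappa(t_{\mathbf n})$. The variance of the average is therefore at most

$$C(\log\hat{\mathbf n})/\hat{\mathbf n}+C\lambda e^{-\lambda}\le C\lambda e^{-\lambda}. \tag{4.3}$$

Fix $\Lambda$. For a configuration $y$ on $T$, put $f(y)=P(Y_T=y)$ and $\psi(y)=f(y)r_T(y)$. Let $\psi_{\mathbf n}(y)$ and $f_{\mathbf n}(y)$ be the numerator and denominator of (2.2), divided by $|I^\circ|$. They are unbiased for $\psi(y)$ and $f(y)$. Since $|r_{\mathbf n}|\le1$ and $|r_T|\le1$,

$$f\,(r_{\mathbf n}-r_T)^2\le2|fr_{\mathbf n}-\psi|\le2|f_{\mathbf n}-f|+2|\psi_{\mathbf n}-\psi|.$$

There are at most $e^{\lambda/4}$ configurations, by (2.1). Hence (4.3) and Lemma 3.1 give

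$$E\{r_{\mathbf n}(Y')-r_T(Y')\}^2\le C\lambda^{1/2}e^{-\lambda/4}\le C/\lambda\le Ce^{-J_{\mathbf n}}.$$

Together with (4.2), this proves (i).

(ii) The quantized field $Y$ satisfies Assumption 1. The variable $E\{\varphi(X_0)\mid\Lambda,Y_\Lambda\}$ is an average of $r_\Lambda$ over configurations within distance $1/m$ of $X$ on $\Lambda$. Assumption 3 and the Lipschitz property of $\varphi$ therefore give

$$\big|r_\Lambda(X)-E\{\varphi(Y_0)\mid\Lambda,Y_\Lambda\}\big|\le C/m\quad\text{a.s.}$$

By (i), the risk is at most $Cm^{-2}+C(\log m)\exp(-cJ_{\mathbf n}/\log m)$. The choice of $m$ completes the proof. □

## 5 Additional lemmas and proofs of Theorems 2.2 and 2.3

We first construct a law on a large block. It has an entropy deficit, yet it is exactly uniform on any set that misses a fixed fraction of the block. Two disjoint sets can then never both detect the block. This allows us to scatter blocks over the lattice without losing the mixing rate. The construction borrows the Gilbert–Varshamov argument, additive secret sharing, and the near independence produced by inner products (Chor and Goldreich, 1988).

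Assume (2.3). Put $\eta=3^{-N}/2$. Let $s\ge s_0$ be an integer, where $s_0$ is sufficiently large in terms of $N$ and $C_0$. The constants below do not depend on $s$. Define

$$\delta_k=\frac{2\log\{1/\kappa(2^{k+1})\}}{2^{kN}s\log3},\qquad\lambda_k=s\prod_{j=1}^k(1-2\delta_j),\qquad v_k=2^{kN}\lambda_k.$$

By (2.3) we may assume that $\delta_k\le1/8$ for all $k\ge0$. Then $v_0=s$ and $v_k\ge\frac32v_{k-1}$.

Let $F$ be the field with $3^s$ elements and $\chi$ a nontrivial additive character of $F$. A *code* is an additive subgroup $D$ of a power of $F$, and its dimension is taken over the field with three elements. Write $D^\perp=\{x:\chi(\sum_i a_ix_i)=1\text{ for all }a\in D\}$. The weight $|a|$ of a word is its number of nonzero coordinates.

Let $Q=\{0,\dots,2^K-1\}^N$ and $V=2^{KN}$. Property (a) below is a form of hierarchical locality; compare Sasidharan, Agarwal and Kumar (2015).

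**Lemma 5.1.** *There is a code $D\subset F^Q$ of dimension at least $\eta v_K/4$ such that*

*(a) on every dyadic cube of side $2^k$, $0\le k\le K$, each $a\in D$ either vanishes or has weight at least $\delta_k2^{kN}$;*

*(b) every nonzero $a\in D$ has weight greater than $(1-\eta)V$.*

**Proof.** Write $b=2^N$. We construct codes $D_k$ on cubes of side $2^k$ which satisfy (a) up to level $k$ and, with $m_k=\dim D_k$,

$$\sum_{a\in D_k\setminus\{0\}}3^{-\lambda_k|a|}\le1,\qquad\frac{m_k}{v_k}\ge1-(b+2)\sum_{j=1}^k\frac1{v_j}. \tag{5.1}$$

The last expression is at least $1-2(b+2)/s\ge1-\eta/2$. Start with $D_0=F$.

Let $\tilde D$ be the product of $b$ copies of $D_{k-1}$, of dimension $\tilde m=bm_{k-1}$. The sum of $3^{-\lambda_{k-1}|a|}$ over $\tilde D$ is at most $2^b$. Hölder's inequality gives

$$\sum_{a\in\tilde D}3^{-\lambda_k|a|}\le2^b3^{2\delta_k\tilde m}.$$

The number of words of $\tilde D$ with weight less than $\delta_k2^{kN}$ is at most $2^b3^{\delta_kbv_{k-1}}\le2^b3^{2\delta_k\tilde m}$.

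Impose $j=\lceil2\delta_k\tilde m\rceil+b+1$ independent, uniformly chosen, homogeneous linear equations over the field with three elements. Each nonzero word survives with probability $3^{-j}$. The sum of

$$3^{-\lambda_k|a|}+1\{|a|<\delta_k2^{kN}\}$$

over the surviving nonzero words thus has expectation less than one. Choose equations for which this sum is less than one, and let $D_k$ be the resulting code. It satisfies (a) and the first part of (5.1). The second part follows from $m_k\ge(1-2\delta_k)bm_{k-1}-b-2$.

Finally, by (5.1), $D_K$ has at most $3^{(1-\eta)v_K}$ nonzero words of weight at most $(1-\eta)V$. The same argument removes them with $\lfloor(1-\eta)v_K\rfloor+1$ equations. The remaining dimension is at least $\eta v_K/2-1\ge\eta v_K/4$. □

Now let $0\le K'\le K$ and put

$$\mu=2^{(K'-K)N},\qquad L=4^{K-K'}2^K,\qquad B=\{0,\dots,3L-1\}^N.$$

The law on the block $B$ requires two further ingredients.

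*A map $\pi:B\to Q$.* Tile $B$ by $3^N\mu^{-2}$ dyadic cubes of side $2^K$. On each tile, $\pi$ is a bijection onto $Q$ that maps dyadic cubes to dyadic cubes. We choose these bijections so that

$$\mathrm{dist}\{\pi^{-1}(i),\pi^{-1}(i')\}<2^{K'+1}\quad\text{for all }i,i'\in Q. \tag{5.2}$$

To do so, reserve one tile for each pair among the $\mu^{-1}$ dyadic subcubes of $Q$ of side $2^{K'}$. The two subcubes lie in different children of their smallest common dyadic ancestor. Permuting dyadic subcubes within those children, we can make both touch the center of that ancestor. This gives (5.2).

*A random vector $\xi\in F^Q$.* Let $t=\mu V=2^{K'N}$. Take a maximal code $G\subset F^Q$ with no nonzero word of weight at most $t$, and let $\xi$ be uniform on $G^\perp$. The Fourier coefficients of its law vanish outside $G$, so any $t$ coordinates of $\xi$ are jointly uniform. By maximality, each coset of $G$ contains a word of weight at most $t$. Hence

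$$H(\xi)\le\log\Big\{\binom Vt3^{st}\Big\}\le\mu V\log(e3^s/\mu)\le4sV\sqrt\mu. \tag{5.3}$$

Let $\theta\in F^Q$ be any random vector independent of $\xi$. For $y\in F^B$, write $\bar y_i=\sum_{\pi(u)=i}y_u$. Given $(\xi,\theta)$, let $\zeta=(y_u,z_u)_{u\in B}$ be uniform among the elements of $(F^2)^B$ satisfying

$$(\bar y_i-\bar z_i^2-\xi_i\bar z_i-\theta_i)_{i\in Q}\in D^\perp. \tag{5.4}$$

**Lemma 5.2.** *The vector $\zeta$ has the following properties.*

*(a) $\zeta_U$ is uniform whenever $|U|\le(1-\eta)|B|$.*

*(b) If $\theta$ is uniform, so is $\zeta$.*

*(c) The deficit $\Delta=|B|\log|F^2|-H(\zeta)$ is at least $\log|D|-H(\theta)-4sV\sqrt\mu$.*

*(d) $\rho(\zeta_S,\zeta_{S'})\le\kappa\{\mathrm{dist}(S,S')\}$ for disjoint $S,S'\subset B$.*

**Proof.** Given $(\xi,\theta)$, the density of $\zeta$ with respect to the uniform law is $|D|$ times the indicator of (5.4). This equals

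$$\sum_{a\in D}\chi\Big\{\sum_ia_i(\bar y_i-\bar z_i^2-\xi_i\bar z_i-\theta_i)\Big\}. \tag{5.5}$$

Averaging over a uniform $\theta$ proves (b). The conditional entropy of $\zeta$ is $|B|\log|F^2|-\log|D|$, so (c) follows from (5.3).

Averaging (5.5) over the $y_u$ with $u\notin U$ leaves only the terms indexed by

$$D(U)=\{a\in D:\pi^{-1}(\mathrm{supp}\,a)\subset U\}.$$

These terms involve $\zeta$ only through $\zeta_U$. All fibers of $\pi$ have the same size. Hence $D(U)=\{0\}$ if $|U|\le(1-\eta)|B|$, by Lemma 5.1(b). In that case $(y_U,z_B)$ is uniform and independent of $(\xi,\theta)$. This proves (a).

To prove (d), let $g=\mathrm{dist}(S,S')$. By symmetry assume that $|S|\le|B|/2$, so that $D(S)=\{0\}$. Write $y_i^S$ and $z_i^S$ for the sums over $S\cap\pi^{-1}(i)$, and put

$$\xi_i'=\xi_i+2z_i^{S'}.$$

*Claim.* If $a\in D(S\cup S')$ does not vanish on $\pi(S)$, there is a set $A\subset\pi(S)\cap\mathrm{supp}\,a$ such that $\xi'_A$ is uniform and $|F|^{-|A|}\le\kappa(g)^2$.

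The set $\pi^{-1}(\mathrm{supp}\,a)$ lies in $S\cup S'$ and meets $S$. It also meets $S'$, because $D(S)=\{0\}$. Since it meets every tile, it contains a point of $S$ and a point of $S'$ in the same tile or in adjacent tiles. Thus $g<2^{K+1}$.

Choose $k\le K$ with $2^k\le g<2^{k+1}$, and put $w=\delta_k2^{kN}$. Then $|F|^{-w}\le\kappa(g)^2$. A dyadic cube of side $2^k$ cannot meet both $S$ and $S'$. By Lemma 5.1(a), each of the sets

$$A_1=\pi(S)\cap\mathrm{supp}\,a,\qquad A_2=\pi(S')\cap\mathrm{supp}\,a$$

therefore has at least $w$ elements.

If $k\le K'$, take for $A$ any $\lceil w\rceil$ elements of $A_1$. Since $\lceil w\rceil\le t$, the vector $\xi_A$ is uniform. It is independent of $z$, so $\xi'_A$ is uniform.

If $k>K'$, then by (5.2) it is impossible that one fiber of $\pi$ lies in $S$ and another lies in $S'$. The fiber of an element of $A_1\setminus A_2$ lies in $S$, and that of an element of $A_2\setminus A_1$ lies in $S'$. Hence one of $A_1,A_2$ contains the other. Take $A=A_1\cap A_2$. The variables $z_i^{S'}$, $i\in A$, are jointly uniform and independent of $\xi$, so $\xi'_A$ is uniform. The claim is proved.

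Let $\mathcal G=\sigma(\xi,\theta,z_{S'})$. Given $\mathcal G$, the vector $\zeta_S$ is uniform. Expand the squares in the terms of (5.5) indexed by $D(S\cup S')$. This shows that, given $\mathcal G$ and $y_{S'}$, the density of $\zeta_S$ is a linear combination of the functions

$$\phi_a(\zeta_S)=\chi\Big[\sum_{i\in\pi(S)}a_i\{y_i^S-(z_i^S)^2-\xi_i'z_i^S\}\Big].$$

Here $a$ ranges over the distinct restrictions to $\pi(S)$ of the words of $D(S\cup S')$. These functions are determined by $\mathcal G$. They are orthonormal for the uniform law, because their frequencies in $y_S$ are distinct.

Let $f(\zeta_S)$ have mean zero. Replacing $f$ by its orthogonal projection on the span of the $\phi_a$ does not change $E(f\mid\mathcal G,y_{S'})$. Jensen's inequality therefore gives

$$E|E(f\mid\zeta_{S'})|^2\le\sum_{a\ne0}E|\langle f,\phi_a\rangle|^2. \tag{5.6}$$

Let $f_a(z_S)$ be the Fourier coefficient of $f$ in the variables $y_S$ at the frequency $(a_{\pi(u)})_{u\in S}$, multiplied by $\chi\{\sum_ia_i(z_i^S)^2\}$. Then $\langle f,\phi_a\rangle$ is the Fourier coefficient of $f_a$ at the random frequency $(-a_{\pi(u)}\xi'_{\pi(u)})_{u\in S}$. By the claim, this frequency takes any given value with probability at most $\kappa(g)^2$. Two applications of Parseval's identity bound (5.6) by

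$$\kappa(g)^2\sum_{a\ne0}\|f_a\|_2^2\le\kappa(g)^2\|f\|_2^2.$$

This proves (d). □

We shall use the theorem of Csáki and Fischer (1963); see also Bradley (2005). It states that, for finitely or countably many independent pairs $(U_j,U_j')$,

$$\rho\{(U_j)_j,(U'_j)_j\}=\sup_j\rho(U_j,U_j'). \tag{5.7}$$

To obtain a stationary field, we place the blocks by a hard-core thinning of Matérn type. Mark the sites independently with probability $(2L)^{-N}$. Call a marked site an *anchor* if no other mark is at distance less than $L$ from it.

Give every site $3^N$ slots, indexed by $\{0,1,2\}^N$. Each anchor $i$ draws an independent copy of $\zeta$. For $u\in B$, it writes $\zeta_u$ in slot $\lfloor u/L\rfloor$ of the site $i+u$. Distinct anchors are at distance at least $L$, so no slot is written twice. Fill the remaining slots with independent uniform elements of $F^2$. Let $Y_j$ be the content of the slots at $j$. The field $Y$ is stationary and has

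$$q_s=|F|^{2\cdot3^N}$$

values.

**Lemma 5.3.** *The field $Y$ satisfies (2.4), and*

$$\log q_s-H(Y_0\mid\Lambda,Y_\Lambda)\ge(4L)^{-N}\{2^{-N}e^{-1}\Delta-\log(1+L^N)\}.$$

**Proof.** Let $\Pi$ be the set of anchors, and put

$$U(S)=\{i:|S\cap(i+B)|>(1-\eta)|B|\}.$$

By Lemma 5.2(a), an anchor outside $U(S)$ writes independent uniform values in $S$. Hence the conditional law of $Y_S$ given $\Pi$ depends only on $\Pi\cap U(S)$.

If $\|i-i'\|\le2L$, the cubes $i+B$ and $i'+B$ share at least $L^N=2\eta|B|$ sites. For disjoint $S,S'$, the sets $U(S)$ and $U(S')$ are therefore at distance greater than $2L$. Consequently $\Pi\cap U(S)$ and $\Pi\cap U(S')$ are independent.

Let $f$ and $f'$ be functions of $Y_S$ and $Y_{S'}$. We have shown that $E(f\mid\Pi)$ and $E(f'\mid\Pi)$ are independent. By (5.7), Lemma 5.2(d) and the Cauchy–Schwarz inequality,

$$|\mathrm{cov}(f,f')|=|E\,\mathrm{cov}(f,f'\mid\Pi)|\le\kappa\{\mathrm{dist}(S,S')\}(\mathrm{var}f\ \mathrm{var}f')^{1/2}.$$

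This is (2.4).

The cube $\{0,\dots,L-1\}^N$ contains at most one anchor, and contains one with probability at least $2^{-N}e^{-1}$. The block of this anchor lies in $B'=\{0,\dots,4L-1\}^N$. Conditioning on the position or absence of the anchor gives

$$H(Y_{B'})\le\log(1+L^N)+|B'|\log q_s-2^{-N}e^{-1}\Delta.$$

Apply Lemma 3.4 to $B'$, with $R=4L$. □

It remains to choose the law of $\theta$ so that the deficit cannot be learned from the sample. Let $\Theta$ be a list of $\hat{\mathbf n}^4$ independent uniform elements of $F^Q$. Given $\Theta$, let $\theta$ be the entry with a uniformly chosen index, and denote the law of the resulting field by $P_\Theta$.

**Lemma 5.4.** *For all large $\mathbf n$ and $s_0\le s\le(\log\hat{\mathbf n})^{1/2}$, one can choose $K$, $K'$ and a labeling of the alphabet by $\{0,\dots,q_s-1\}$ with the following properties, where $\nu=1+J_{\mathbf n}/s$.*

*(a) For every $\Theta$, $\log q_s-H(Y_0\mid\Lambda,Y_\Lambda)\ge e^{-C\nu}$.*

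*(b) Let $Y,Y'$ be independent with law $P_\Theta$, given $\Theta$. The unconditional law of $(Y_{I_{\mathbf n}},Y'_{W_{\mathbf n}})$ is within $C\hat{\mathbf n}^{-2}$ of the uniform law in total variation.*

*(c) Every estimator of $p_\Theta=P_\Theta(Y'_0=0\mid\Lambda,Y'_\Lambda)$ has risk at least $\exp\{-C(s+J_{\mathbf n}/s)\}$ on average over $\Theta$. This holds even if it uses additional independent randomness.*

**Proof.** (a) Let $K_0$ be the least integer with $2^{K_0}\ge t_{\mathbf n}$. By (2.3), $\log(1/\kappa)\le C\omega$. Hence

$$\sum_{k=1}^{K_0}\delta_k\le CJ(8t_{\mathbf n})/s\le C\nu,$$

and $v_{K_0}\ge se^{-C\nu}\log\hat{\mathbf n}$. Let $K\ge K_0$ be the least integer with $\eta v_K/4\ge16\log\hat{\mathbf n}$. The geometric growth of $v_k$ gives $K-K_0\le C\nu$. Thus, with $\gamma=e^{-C_1\nu}$ for a suitable constant $C_1$,

$$\log|D|\ge\max(16\log\hat{\mathbf n},\ \gamma sV),\qquad\log\hat{\mathbf n}\le V\le e^{C\nu}\log\hat{\mathbf n}.$$

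Let $K'$ be the largest integer for which $\mu\le(\gamma/16)^2$. Since $J_{\mathbf n}\le\log\log\hat{\mathbf n}$, taking $s_0\ge4C_1$ ensures that $V\gamma^2\to\infty$. So $0\le K'\le K$ for large $\mathbf n$.

For fixed $\Theta$ we have $H(\theta)\le4\log\hat{\mathbf n}$. Lemma 5.2(c) gives $\Delta\ge\frac12\log|D|\ge8\log\hat{\mathbf n}$. Moreover $L^N=V\mu^{-2}\le e^{C\nu}\log\hat{\mathbf n}$, so that $\log(1+L^N)=O(\log\log\hat{\mathbf n})$. Lemma 5.3 now proves (a).

(b) Every site belongs to at most $3^N$ blocks, so at most $C\hat{\mathbf n}$ blocks meet the two windows. Except with probability $C\hat{\mathbf n}^{-2}$, they draw distinct indices in the list. Given the anchors and such indices, their vectors $\theta$ are independent and uniform. Apply Lemma 5.2(b).

(c) For a law $(p_x)$ on $q$ points, $\log q-H(p)\le q\sum_x(p_x-1/q)^2$. By (a), we can therefore give the label 0 to a symbol for which $u=p_\Theta-1/q_s$ satisfies

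$$Eu^2\ge q_s^{-2}e^{-C\nu}.$$

Let $\hat p$ be an estimator, which we may truncate to $[0,1]$, and put $\hat u=\hat p-1/q_s$. Then

$$E\,\hat uu=E\,\hat u\,(1\{Y_0'=0\}-1/q_s).$$

The right side would vanish under the uniform law, because $0\notin\Lambda$. By (b), it is $O(\hat{\mathbf n}^{-2})$. Hence

$$E(\hat p-p_\Theta)^2\ge Eu^2-2E\,\hat uu\ge q_s^{-2}e^{-C\nu}-C\hat{\mathbf n}^{-2}.$$

The last term is negligible in the stated range of $s$, and $\log q_s\le Cs$. □

**Lemma 5.5.** *There are constants $m_0$ and $\tau>0$, depending only on $\varphi$ and $M$, with the following property. Let $Y^1,Y^2,\dots$ be finitely or countably many independent stationary fields with values in $\{0,\dots,q-1\}$, each satisfying (2.4). A site-by-site randomized transformation, which does not depend on their laws, turns them into a field $X\in\mathcal P$ satisfying (2.4) and*

$$r_\Lambda(X)=m_0+\tau\sum_j(2q)^{-j}P(Y_0^j=0\mid\Lambda,Y^j_\Lambda). \tag{5.8}$$

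**Proof.** Let $\mathbf e$ be the first coordinate vector of $R^d$. Since $\varphi$ is continuous and nonconstant, there are $\varepsilon>0$, $m_0$ and two segments $x_0+[0,\varepsilon]\mathbf e$ and $x_1+[0,\varepsilon]\mathbf e$ in $[0,1]^d$ with the following properties. Their distance is at least $\varepsilon$, $\varphi\le m_0$ on the first, and $\varphi\ge m_0+\varepsilon$ on the second. Put $\tau=\varepsilon\min(1,M/2)$ and

$$X_i=x_{b_i}+\varepsilon\sum_j2Y_i^j(2q)^{-j}\,\mathbf e.$$

The variable $b_i\in\{0,1\}$ is generated from $(Y_i^j)_j$ and an independent uniform variable attached to $i$. Its conditional law is chosen so that the conditional mean of $\varphi(X_i)$ is $m_0+\tau\sum_j(2q)^{-j}1\{Y_i^j=0\}$. This is possible because that number lies in $[m_0,m_0+\varepsilon]$.

Two digit sequences that first differ at index $j$ give points at distance at least $\varepsilon(2q)^{-j}$. In particular $X_i$ determines $(Y_i^j)_j$, and (5.8) follows from independence. Property (2.4) follows from (5.7).

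Finally, consider two configurations, and let $j$ be the first index at which their digit fields differ on $\Lambda$. Their distance on $\Lambda$ is at least $\varepsilon(2q)^{-j}$, while the values of (5.8) differ by at most $2\tau(2q)^{-j}$. If there is no such index, these values coincide. Thus Assumption 3 holds. □

**Proof of Theorem 2.2.** (i) Put $q_0=q_{s_0}$. Apply Lemma 5.4(c) with the largest $s$ such that $q_s\le q$. This $s$ is of order $\log q$.

(ii) Take $s=s_0+\lceil\sqrt{J_{\mathbf n}}\rceil$ and apply Lemma 5.5 to the single field of Lemma 5.4. By (5.8), an estimator of $r_\Lambda$ gives a randomized estimator of $p_\Theta$. Therefore

$$\mathcal R_{\mathbf n}(\mathcal P)\ge\tau^2(2q_s)^{-2}\exp\{-C(s+J_{\mathbf n}/s)\}\ge c\exp(-C\sqrt{J_{\mathbf n}}).$$

(iii) We use a randomization argument of the type introduced by Devroye (1982). Take $s=s_0$ and $q=q_{s_0}$. As $J$ is bounded, the bound in Lemma 5.4(c) is at least a constant $c_0>0$. Choose large $\mathbf n_j\to\infty$ with $a_{\mathbf n_j}\le(2q)^{-2j}/j$. Let $Y^j$ be the field of Lemma 5.4 for $\mathbf n_j$, with independent lists $\Theta_j$. Combine these fields by Lemma 5.5, and denote the conditional probabilities in (5.8) by $p_j$.

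At sample size $\mathbf n_j$, let $\hat p_j$ be the truncation to $[0,1]$ of

$$\tau^{-1}(2q)^j\Big\{\hat r-m_0-\tau\sum_{k\ne j}(2q)^{-k}p_k\Big\}.$$

This is an estimator of $p_j$, for which the other fields and their lists serve as independent randomness. The variables

$$Z_j=E\{(\hat p_j-p_j)^2\mid\Theta_1,\Theta_2,\dots\}$$

thus lie in $[0,1]$ and have mean at least $c_0$. By Fatou's lemma, $\limsup Z_j\ge c_0$ for some value of $(\Theta_1,\Theta_2,\dots)$. For the corresponding field, the risk of $\hat r$ at $\mathbf n_j$ is at least

$$\tau^2(2q)^{-2j}Z_j\ge\tau^2jZ_j\,a_{\mathbf n_j}.$$

It is therefore not $O(a_{\mathbf n})$. All the fields used satisfy (2.4). □

**Proof of Theorem 2.3.** Statement (e) does not involve the order. When treating it we use the lexicographic order, for which the entropy per site is $H(Y_0\mid Y_\Lambda)$.

Suppose (a) holds. Then $J_{\mathbf n}\to\infty$ by Lemma 3.1, and Theorem 2.1 gives (b), (c) and (d). For (e), take $R$ from (2.1) and a cube $Q\subset[0,R]^N$ as in Lemma 3.3. By (4.1) and Lemmas 3.3 and 3.4, $H(Y_Q)/|Q|$ converges to the entropy per site uniformly over $\mathcal P_q$. By (2.1) and (4.3), the empirical law of the $Y_{i+Q}$, $i\in I^\circ$, has expected total variation error tending to zero uniformly. By (3.1), its entropy divided by $|Q|$ is a uniformly consistent estimator.

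Suppose (a) fails. By Lemma 3.1, $J$ is bounded and (2.3) holds. Theorem 2.2 excludes (b), (c) and (d). Finally, take $s=s_0$ in Lemma 5.4. Every $P_\Theta$ has entropy per site at most $\log q_{s_0}-c$, whereas the independent uniform field has entropy $\log q_{s_0}$. By Lemma 5.4(b), the law of the sample averaged over $\Theta$ approaches that of the uniform field in total variation. This excludes (e). □
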